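# Unique Optimal Values – The Complexity of Anonymous Solution Concepts for Multicriteria Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lexicographic max-ordering selects Pareto solutions, has a unique sorted objective vector and treats the criteria anonymously. We ask whether another solution concept can offer these properties at lower computational cost. Section 1 defines three classes of such concepts, and Section 2 shows what their members are forced to decide.

Section 3 contains the consequences for deterministic algorithms. For spanning trees, bipartite perfect matchings and $s$–$t$ cuts with arbitrarily many sum and bottleneck objectives, an isomorphism-invariant concept computable in polynomial time exists if and only if graphs can be canonically labelled in polynomial time. One computable in quasipolynomial time exists unconditionally, whereas every concept given by a ranking of sorted vectors is NP-hard.

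A concept that depends only on the set of objective vectors cannot be computed in quasipolynomial time for bottleneck spanning trees, unless equivalence of binary linear codes can be decided in such time. If the feasible set is accessible only through weighted-sum or bottleneck calls, such a concept needs $\sqrt{Q!}$ calls for $Q$ criteria. For fixed $Q$, lexicographic max-ordering is the only scale-invariant ranking obeying the Pigou–Dalton principle that needs $o(m)$ bottleneck calls on $m$ elements.

## 1 Introduction

We work in the framework of Ehrgott [5]. An instance consists of a ground set $E$ with $m$ elements, a nonempty family $\mathcal F$ of feasible subsets, and weights $w_q:E\to\mathbb N_0$ for $q\in[Q]=\{1,\dots,Q\}$. Each objective $f_q$ is to be minimized and is either a sum function $\sum_{e\in F}w_q(e)$ or a bottleneck function $\max_{e\in F}w_q(e)$.

Let $\Theta(x)$ be the nonincreasing rearrangement of a vector $x$, and put $\Theta(F)=\Theta(f(F))$. A *lexicographic max-ordering (lex-MO) solution* minimizes $\Theta(F)$ lexicographically. Three of its properties in [5] are the following.

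1. **Pareto optimality.** No feasible $F'$ satisfies $f(F')\le f(F)$ and $f(F')\ne f(F)$.
2. **Unique value.** All optimal solutions have the same vector $\Theta(F)$.
3. **Anonymity.** This vector does not depend on the numbering of the criteria.

Lex-MO is expensive. It is NP-hard for two sum functions [4, 8], and Algorithm 2 of [5] for bottleneck functions solves on the order of $Q!$ single-criterion problems. If the second or third property is dropped, ordinary lexicographic optimization suffices, and $Q$ such problems are enough. Is the expense caused by lex-MO, or by the three properties themselves?

Our *graph problems* are spanning trees, perfect matchings in bipartite graphs, and $s$–$t$ cuts. Parallel edges are allowed. Algorithms are deterministic, and $Q$ is part of the input unless stated otherwise.

**Definition 1** *A* solution concept *assigns to each instance $I$ of some class a vector $v(I)$ that equals $\Theta(F)$ for a Pareto solution $F$. To* compute *the concept is to find such an $F$.*

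1. *A concept for a graph problem is* symmetric *if isomorphic instances have the same value. An isomorphism consists of bijections of vertices, edges and criteria that preserve incidence, weights, types of objectives and the terminals $s$ and $t$.*
2. *A concept is* outcome-based *if $v(I)=v(I')$ whenever the sets $f(\mathcal F)$ and $f'(\mathcal F')$ differ by a permutation of coordinates.*
3. *A concept is* order-based *if $v(I)$ is the least of the vectors $\Theta(F)$ in a linear order $\prec$, fixed for each $Q$, on the sorted vectors of $\mathbb N_0^Q$. We require $\Theta(x)\prec\Theta(y)$ whenever $x\le y$ and $x\ne y$.*

Lex-MO is order-based, order-based concepts are outcome-based, and outcome-based concepts are symmetric. The names of the edges must be ignored along with those of the criteria. Otherwise one could number the criteria by sorting their lists of weights, which merely moves the arbitrary choice to the edges.

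A *canonical labelling* numbers the vertices of every graph so that isomorphic graphs become identical. Babai [1] showed that one can be computed in quasipolynomial time, that is, in time $\exp((\log n)^{O(1)})$ for $n$ vertices.

Our main result, Theorem 2, identifies canonical labelling as the price of the three properties. For the graph problems with bottleneck functions, Theorem 1 gives a quasipolynomial concept that also keeps the other properties proved in [5, Section 2]. Theorems 3 to 7 show how the price rises in the two smaller classes.

Earlier complexity results concern particular ways of aggregating the objectives, such as the maximum [4, 8], ordered weighted averages of bottlenecks [10] or sums of bottlenecks [7]. Our lower bounds hold for every concept in the respective class. Lex-MO has been characterized by axioms in [6, 9], and Theorem 7 derives the equity axiom of [9] from a bound on computation and the weaker Pigou–Dalton principle.

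The closest work is that of Xia [15] on voting rules. He breaks ties by canonical labelling and relates the verification of anonymity and neutrality to graph isomorphism. Algorithm 1 uses the same tie-breaking idea. Our converse concerns a weaker demand, a unique *value*, which is trivial to meet when the alternatives are listed explicitly.

**Example 1** *Let $\mathcal F=\{a,b,c\}$ with the values of Table 1.*

| $F$ | $f(F)$ | $\Theta(F)$ |
|---|---|---|
| $a$ | (0,5) | (5,0) |
| $b$ | (3,3) | (3,3) |
| $c$ | (4,1) | (4,1) |

Table 1: Objective vectors in Example 1

*Lexicographic optimization selects $a$ or $c$, depending on the numbering of the criteria. Lex-MO selects $b$. Sorting in nondecreasing order and comparing lexicographically gives another order-based concept,* lexicographic min-ordering, *which selects $a$.*

## 2 Properties of Solution Concepts with a Unique Value

A concept is free to choose among the Pareto solutions. We therefore construct instances in which every Pareto solution reveals the information we want.

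A *block instance* has its edges partitioned into blocks of two, and a feasible solution takes exactly one edge from each block. All three graph problems contain such instances:

- For spanning trees, use a star with doubled edges.
- For matchings, use disjoint doubled edges.
- For cuts, use internally disjoint $s$–$t$ paths of length two.

**Proposition 1** *From a simple graph $H$ with $n\ge2$ vertices one can construct in polynomial time an instance $I_H$ of*

1. *any of the graph problems, with bottleneck functions only,*
2. *the matching problem, with sum functions only,*
3. *the spanning tree problem, with sum functions only,*

*such that isomorphic graphs give isomorphic instances. In cases 1 and 2, every Pareto solution $F$ yields in polynomial time a numbering $\sigma$ of the vertices of $H$, and the numbered graph $\sigma(H)$ is determined by $n$ and $\Theta(F)$. In case 3 this holds whenever $f(F)$ is a vertex of $\operatorname{conv}f(\mathcal F)$.*

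Proof:
Let $V$ be the vertex set of $H$. None of the constructions uses an order on $V$, so isomorphisms of graphs induce isomorphisms of instances.

1. Call the elements of $V\times[n]$ *atoms*. Two different atoms *conflict* if they agree in one coordinate. For each ordered conflicting pair $(z,z')$, take a block whose first edge has label $z$ and whose second edge has label $z'$.

   Let $A(F)$ be the set of atoms that label no edge of $F$. This set is conflict-free. Conversely, every conflict-free set lies in some $A(F)$, since each block has an edge whose label is outside it.

   For a set $S$ of atoms and an integer $h\ge0$, give weight $h+1$ to the edges with label in $S$ and weight $h$ to the others. The resulting bottleneck function equals $h$ if $S\subseteq A(F)$, and $h+1$ otherwise. We use the following criteria:

   - $S=\{z\}$ and $h=0$, for every atom $z$;
   - $S=\{(u,i),(u',j)\}$ and $h=2(ni+j)$, for every ordered pair $(u,u')$ of adjacent vertices and all $i<j$ in $[n]$.

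   Enlarging $A(F)$ worsens no criterion and improves one of the first kind. For a Pareto solution, $A(F)$ is therefore a maximal conflict-free set. Hence $A(F)=\{(u,\sigma(u)):u\in V\}$ for a bijection $\sigma:V\to[n]$. For $i<j$, the number $2(ni+j)$ occurs in $\Theta(F)$ exactly when $ij$ is an edge of $\sigma(H)$.

2. Take the complete bipartite graph between $V$ and $[n]$. Its perfect matchings are the bijections $\sigma$. For every ordered adjacent pair $(u,u')$, use the sum function $n\sigma(u)+\sigma(u')$. Add one criterion that is identically zero. The positive entries of $\Theta(F)$ list the edges of $\sigma(H)$.

3. For each unordered pair $\{u,u'\}\subseteq V$, take a block with labels $u$ and $u'$. Let $d_u$ count the chosen edges with label $u$. The criteria are $d_u$ for $u\in V$, and $nd_u+d_{u'}$ for ordered adjacent pairs.

   Since $f$ is an injective linear function of $d$, a vertex of $\operatorname{conv}f(\mathcal F)$ corresponds to a vector $d$ minimizing a linear form with distinct coefficients. Such a minimizer takes the label with the smaller coefficient in every block. Thus $\sigma(u)=d_u+1$ is a bijection. After one copy of each of $0,\dots,n-1$ is removed, $\Theta(F)$ lists the edges of $\sigma(H)$.

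□

**Example 2** *Let $H$ be a path with three vertices. In case 1 the possible edges $12$, $13$, $23$ are recorded by the numbers $10$, $12$, $18$. Every Pareto solution shows exactly two of these numbers. By choosing its value, a concept decides which number the middle vertex receives.*

An outcome-based concept must also agree on nonisomorphic instances with the same objective vectors. This allows us to hide a computation in the graph. We use Barrington's theorem [3] in the following form.

> A Boolean circuit of fan-in two and depth $d$ can be converted, in time $2^{O(d)}$, into at most $4^d$ instructions $(z_j,\alpha_j^0,\alpha_j^1)$. Here $z_j$ is an input variable and $\alpha_j^0,\alpha_j^1\in S_5$. The product of the permutations selected by the values of the $z_j$ is a 5-cycle if the circuit accepts, and the identity otherwise.

**Proposition 2** *Let $g:S_n\to\{0,1\}^L$ be given by circuits of fan-in two and depth $d$ in the entries of the permutation matrix. In time polynomial in $n$, $L$ and $2^d$ one can construct a spanning tree instance $I_g$ with bottleneck functions such that:*

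1. *Every Pareto solution $F$ yields a permutation $\sigma$, and $g(\sigma)$ can be read from $\Theta(F)$ by a rule independent of $g$.*
2. *If $g'(\sigma)=g(\sigma\pi)$ for a fixed $\pi$ and all $\sigma$, then the sets of objective vectors of $I_g$ and $I_{g'}$ differ by a permutation of coordinates, whichever circuits are used.*

Proof:
The atoms are now the tuples $(u,i,\ell,b)\in[n]\times[n]\times[L]\times\{0,1\}$. A set of atoms is *complete* if it has the form
$$\{(u,\sigma(u),\ell,r_{u\ell}):u\in[n],\ \ell\in[L]\},$$
where $\sigma\in S_n$ and, for every $\ell$,
$$\sum_{u=1}^n r_{u\ell}\equiv g_\ell(\sigma)\pmod 2.\tag{1}$$

Atoms $(u,i,\ell,b)$ and $(u',i',\ell',b')$ *conflict* if exactly one of $u=u'$ and $i=i'$ holds, or if they differ only in the last entry. Let $B_{u\ell}$ consist of the atoms with first entry $u$ and third entry $\ell$. A conflict-free set contains at most one atom of each $B_{u\ell}$.

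We claim that a set $A$ lies in a complete set if and only if it is conflict-free and satisfies the following for every $\ell$:

$(*_\ell)$ Either $A$ misses some $B_{u\ell}$, or its $n$ atoms with third entry $\ell$ define a permutation and bits satisfying (1).

Necessity is clear. For sufficiency, extend the partial injection defined by $A$ to a permutation $\sigma$. For each $\ell$, either a bit $r_{u\ell}$ is still free and can be used to satisfy (1), or (1) already holds.

Each edge $e$ of our graph will carry a set $\Lambda(e)$ of atoms. Call $e$ *available for $A$* if $\Lambda(e)\cap A=\emptyset$. The graph consists of the following pieces, which share one root vertex and are otherwise disjoint.

- For each conflicting pair $z,z'$, a vertex is joined to the root by two edges carrying $\{z\}$ and $\{z'\}$.
- For each atom $z$, a vertex is joined to the root by two edges carrying $\emptyset$ and $\{z\}$.
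- For each $\ell$, there is a piece that tests $(*_\ell)$.

To build the last piece, suppose first that $A$ is conflict-free and meets every $B_{u\ell}$. Then (1) can be checked by a circuit of depth $d+O(\log n)$. Its variables are the indicators of $z\in A$ for the atoms $z$ with third entry $\ell$. Apply Barrington's theorem to obtain $T$ instructions, and take layers $0,\dots,T$ of five vertices each. One of these vertices is the root.

Suppose instruction $j$ reads $z_j\in B_{u\ell}$. Join layers $j-1$ and $j$ by the matching $\alpha_j^0$, with edges carrying $\{z_j\}$, and by the matching $\alpha_j^1$, with edges carrying $B_{u\ell}\setminus\{z_j\}$. Join layer $T$ to layer $0$ by the identity matching, with edges carrying $\emptyset$.

For $A$ as above, exactly the selected matching of each instruction is available. The available edges then have one component for each cycle of the product. So they connect the piece exactly when (1) holds.

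Finally, for each $u$, add a spanning tree on the vertices of this piece whose edges all carry $B_{u\ell}$. It is available exactly when $A$ misses $B_{u\ell}$. For every conflict-free $A$, the available edges now connect the piece exactly when $(*_\ell)$ holds. By the claim, they connect the whole graph exactly when $A$ lies in a complete set.

For a spanning tree $F$, let $A(F)$ consist of the atoms carried by no edge of $F$. All edges of $F$ are available for $A(F)$, so $A(F)$ lies in a complete set. Conversely, let $A$ lie in a complete set. Choose a spanning tree of available edges that uses the edge carrying $\{z\}$ in the piece of the second kind for every $z\notin A$. Then $A(F)=A$. Thus the sets $A(F)$ are precisely the subsets of complete sets.

Give each atom $z=(u,i,\ell,b)$ a criterion, with $w_z(e)=4\ell+2b+1$ if $z\in\Lambda(e)$ and $w_z(e)=4\ell+2b$ otherwise. Then $f_z(F)=4\ell+2b$ if $z\in A(F)$, and $f_z(F)$ is larger by one otherwise.

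It follows that $F$ is Pareto optimal exactly when $A(F)$ is complete. In that case $g_\ell(\sigma)$ is the parity of the number of entries $4\ell+2$ in $\Theta(F)$. This proves part 1.

The map $(u,i,\ell,b)\mapsto(\pi^{-1}(u),i,\ell,b)$ takes the complete sets of $g'$ onto those of $g$ and preserves $4\ell+2b$. This proves part 2.

□

Algorithm 2 of [5] uses the feasible set only through a single-criterion solver. We formalize this kind of access.

**Definition 2** *A* black-box algorithm *receives $E$ and $w$, but not $\mathcal F$.*

1. *For sum functions it makes* weighted-sum calls. *Given $\lambda\in\mathbb R_{\ge0}^Q$, such a call returns an $F\in\mathcal F$ minimizing $\lambda\cdot f(F)$.*
2. *For bottleneck functions it makes* bottleneck calls. *Given $c:E\to\mathbb R\cup\{\infty\}$, such a call returns an $F\in\mathcal F$ minimizing $\max_{e\in F}c(e)$.*

*The algorithm must be correct for every $\mathcal F$, however the calls break ties.*

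**Proposition 3** *Let $Q\ge2$, and let the objectives be all sum or all bottleneck functions. There are $E$ and $w$ with $m=O(Q^2)$, and nonempty families $\mathcal G(\sigma,a)$ for $\sigma\in S_Q$ and $a\in\{1,2\}$, with the following properties. For $t:S_Q\to\{1,2\}$, put $\mathcal F_t=\bigcup_\sigma\mathcal G(\sigma,t(\sigma))$.*

1. *The set $\Theta^a=\{\Theta(F):F\in\mathcal G(\sigma,a)\}$ does not depend on $\sigma$, and $\Theta^1\cap\Theta^2=\emptyset$.*
2. *Replacing $t$ by $\sigma\mapsto t(\pi\sigma)$ permutes the coordinates of $f(\mathcal F_t)$.*
3. *For every call there is a $\sigma$, independent of $t$, such that $\mathcal G(\sigma,t(\sigma))$ contains a correct answer for $\mathcal F_t$.*

Proof:
Let $E=[Q]\times[5Q+2]$. The element $(q,k)$ has weight $k$ in criterion $q$ and weight $0$ in the others. Let $\chi_q$ be the $q$-th unit vector and $p_\sigma=\sum_j5j\,\chi_{\sigma(j)}$.

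Case 1: sum functions.
Represent a vector $y$ by the set $\{(q,y_q):q\in[Q]\}$. Let $\mathcal G(\sigma,a)$ represent the vectors
$$p_\sigma+a(\chi_{\sigma(j)}-\chi_{\sigma(j+1)}),\qquad j=1,\dots,Q-1.$$

Given $\lambda$, choose $\sigma$ with $\lambda_{\sigma(1)}\ge\dots\ge\lambda_{\sigma(Q)}$, and let $\gamma$ be the smallest difference of consecutive terms. The best member of $\mathcal G(\sigma,a)$ has value $\lambda\cdot p_\sigma+a\gamma$.

The point $p_\sigma$ minimizes $\lambda\cdot p_\tau$ over all $\tau$. Every $\tau\ne\sigma$ has two consecutive entries in the opposite order to $\sigma$, and exchanging them lowers the value by at least $5\gamma$. Hence $\lambda\cdot p_\tau\ge\lambda\cdot p_\sigma+5\gamma$.

Each vector represented in $\mathcal G(\tau,a')$ is a convex combination of $p_\tau$ and another point $p_{\tau'}$, with coefficient at least $3/5$ on $p_\tau$. Its value is therefore at least $\lambda\cdot p_\sigma+3\gamma$. This proves part 3.

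Case 2: bottleneck functions.
Represent $y$ by the set $\{(q,k):k\le y_q\}$. Let $\mathcal G(\sigma,a)$ represent the vectors $p_\sigma+a\chi_q$ for $q\in[Q]$.

Given a call, let $c(y)$ be the bottleneck cost of the set representing $y$. This function is monotone, and $c(y\vee y')=\max\{c(y),c(y')\}$ for the componentwise maximum $y\vee y'$. Choose $\sigma$ minimizing $c(p_\sigma)$. For $\tau\ne\sigma$, some coordinate $q$ of $p_\tau$ exceeds that of $p_\sigma$ by at least $5$. So
$$c(p_\sigma+a\chi_q)\le c(p_\sigma\vee p_\tau)=c(p_\tau).$$
No member of $\mathcal G(\tau,a')$ costs less than $c(p_\tau)$, which proves part 3.

In both cases an objective vector has an entry congruent to $1$ modulo $5$ exactly when $a=1$. The remaining assertions hold because $\mathcal G(\pi\sigma,a)$ arises from $\mathcal G(\sigma,a)$ by applying $\pi$ to the criteria.

□

## 3 Algorithms

We now treat the three classes of Definition 1, from the largest to the smallest.

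### 3.1 Symmetric concepts

The following algorithm lets the instance itself number the criteria. It uses a fixed canonical labelling of vertex-coloured graphs, which reduces to the uncoloured case by the usual attachment of gadgets. A forbidden edge has infinite weight in all later subproblems.

**Algorithm 1**

**Step 1** Form a graph with one node for each vertex, edge, criterion and pair $(e,q)$. Join each edge node to its end vertices, and join $(e,q)$ to $e$ and $q$. Use separate colours for $s$, $t$, other vertices, edges, sum criteria and bottleneck criteria. Give $(e,q)$ a further colour recording the rank of $w_q(e)$ among the distinct weights of the instance.

**Step 2** Label this graph canonically. Renumber the criteria with the bottleneck criteria first, ordering each type by the labels.

**Step 3** If all objectives are bottleneck functions, solve the bottleneck problem for the weights $\max_qw_q(e)$. Forbid every edge for which this weight exceeds the optimal value.

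**Step 4** For each bottleneck criterion $q$ in turn, minimize $f_q$ and forbid every edge whose weight $w_q(e)$ exceeds the optimal value.

**Step 5** If there are sum criteria, minimize $\sum_qM^{Q-q}f_q$, where the sum runs over these criteria and $M=1+\sum_{q,e}w_q(e)$. Return the last solution found.

**Theorem 1** *For each graph problem, Algorithm 1 computes a symmetric concept with one canonical labelling and at most $Q+1$ single-criterion problems. With the labelling of [1] it runs in quasipolynomial time.*

*If all objectives are bottleneck functions, the concept has three further properties. Its solutions minimize $\max_qf_q$. They are invariant under a common positive affine transformation of the weights. For every Pareto solution $F^*$, some positive rescaling of the individual objectives makes the concept select $F^*$.*

Proof:
Steps 4 and 5 find a lexicographic minimum among the solutions that remain after Step 3. Step 3, when executed, retains exactly the minimizers of $\max_qf_q$. A solution dominating the output would also be retained and would be lexicographically smaller. Hence the output is Pareto optimal.

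Let $I$ and $I'$ be isomorphic. Their coloured graphs become identical in Step 2, and the same weights occur in both instances. Matching nodes with equal labels therefore gives an isomorphism of the instances that respects the new numbering of the criteria. The two lexicographically minimal vectors agree, so the concept is symmetric. All single-criterion problems that occur are solvable in polynomial time.

Now let all objectives be bottleneck functions. The first property follows from Step 3. The second holds because the transformation changes no rank and no comparison.

For the third we use the scaling of [5, Proposition 3]. Put $\lambda_q=1/f_q(F^*)$ if $f_q(F^*)>0$, and $\lambda_q=2$ otherwise. Every minimizer $F$ of $\max_q\lambda_qf_q$ has value at most $1$. Thus $f(F)\le f(F^*)$, and equality follows from Pareto optimality. Clearing denominators makes the scaled weights integral.

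□

No polynomial algorithm can avoid the work done in Step 2.

**Theorem 2** *Fix one of the three graph problems. The following statements are equivalent.*

1. *Graphs can be canonically labelled in polynomial time.*
2. *The problem with sum and bottleneck functions has a symmetric concept computable in polynomial time.*
3. *The problem with bottleneck functions only has such a concept.*
4. *The matching problem with sum functions only has such a concept.*
5. *The spanning tree problem with sum functions only has a symmetric concept computed by a polynomial algorithm whose output $F$ always makes $f(F)$ a vertex of $\operatorname{conv}f(\mathcal F)$.*

Proof:
Statement 1 implies the others by Theorem 1. For statement 5, note that the lexicographic minimum of a finite set is a vertex of its convex hull. Statement 2 implies statement 3.

Suppose that 3, 4 or 5 holds. Given a graph $H$, compute the concept on the corresponding instance $I_H$ of Proposition 1, and return the numbering $\sigma$. If $H'$ is isomorphic to $H$, then $v(I_H)=v(I_{H'})$. This value determines the numbered graph, so $\sigma(H)=\sigma'(H')$. The labelling is canonical.

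□

For cuts with sum functions only, the situation is different. Among the minimum cuts for $\sum_qf_q$ there is a unique one with inclusion-minimal source side, and it defines a polynomial symmetric concept. For spanning trees with sum functions only, we do not know whether the vertex condition in statement 5 can be removed.

### 3.2 Outcome-based concepts

Algorithm 1 inspects the graph, whereas the usual concepts of multicriteria optimization inspect only the objective vectors. We give two obstacles to achieving its running time with a concept of the usual kind.

Two binary linear codes of length $n$, given by generator matrices, are *equivalent* if a permutation of coordinates maps one onto the other. Graph isomorphism reduces to this problem [13]. To our knowledge, all known algorithms for it take exponential time in the worst case; see [2] for one with running time $2^{O(n)}$.

**Theorem 3** *If some outcome-based concept for spanning trees with bottleneck functions can be computed in quasipolynomial time, then equivalence of binary linear codes can be decided in quasipolynomial time.*

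Proof:
For a code $C$, let $g_C(\sigma)$ be the reduced row echelon generator matrix of $\sigma C$, padded with zero rows to size $n\times n$.

Column $j$ is a pivot column exactly when it raises the rank of the preceding columns. The row with pivot $p$ has a $1$ in column $j$ exactly when column $j$ lies outside the span of the pivot columns other than $p$. Rank over $\mathbb F_2$ has uniform circuits of polylogarithmic depth [12], so the same is true of $g_C$.

By Proposition 2 we can construct $I_{g_C}$ in quasipolynomial time. Computing the concept on it again takes time quasipolynomial in $n$. From its value we read a matrix $R(C)=g_C(\sigma)$, which generates a code equivalent to $C$.

If $C'=\pi C$, then $g_{C'}(\sigma)=g_C(\sigma\pi)$. By Proposition 2 the two instances have the same value, so $R(C)=R(C')$. Conversely, $R(C)=R(C')$ implies that $C$ and $C'$ are equivalent.

□

The second obstacle is unconditional. Its last step is the standard certificate argument for functions invariant under a transitive group; see [11].

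**Theorem 4** *Let $Q\ge2$, and let the objectives be all sum or all bottleneck functions. Every black-box algorithm for an outcome-based concept makes at least $\sqrt{Q!}$ calls on some instance with $m=O(Q^2)$.*

Proof:
Use the families $\mathcal F_t$ of Proposition 3. Put $\varphi(t)=a$ if the value of $\mathcal F_t$ lies in $\Theta^a$. The function $\varphi$ is unchanged when $t$ is replaced by $\sigma\mapsto t(\pi\sigma)$, and $\varphi(t)=a$ if $t$ is constantly $a$.

By part 3 of the proposition, we can answer each call by a fixed rule that reads one value of $t$. Let $A$ and $B$ be the sets of permutations read when $t$ is constantly $1$ and constantly $2$, respectively. Then $\varphi(t)=1$ whenever $t=1$ on $A$, and $\varphi(t)=2$ whenever $t=2$ on $B$.

At most $|A||B|$ permutations $\pi$ satisfy $\pi A\cap B\ne\emptyset$. If $|A||B|<Q!$, choose $\pi$ with $\pi A\cap B=\emptyset$, and let $t$ be $1$ on $\pi A$ and $2$ elsewhere. Since $t=2$ on $B$, we have $\varphi(t)=2$. But $\sigma\mapsto t(\pi\sigma)$ equals $1$ on $A$, so $\varphi(t)=1$. This contradiction shows that $|A||B|\ge Q!$.

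□

Theorem 6 below and Algorithm 2 of [5] give upper bounds of order $Q!$. The optimal number of calls is thus $2^{\Theta(Q\log Q)}$. We leave the constant in the exponent open.

### 3.3 Order-based concepts

No choice of ranking removes the NP-hardness of lex-MO when $Q$ is part of the input.

**Theorem 5** *For each graph problem, computing any order-based concept is NP-hard under Turing reductions. This holds with sum functions only and with bottleneck functions only, even for weights in $\{0,1,2\}$.*

Proof:
Case 1: bottleneck functions.
Given a graph $H$, take a block with labels $u,u'$ for each edge $uu'$. Criterion $u$ has weight $1$ on the edges labelled $u$ and weight $0$ elsewhere. The labels used by a solution form a vertex cover, and every vertex cover contains such a set. Every admissible order prefers the sorted 0–1 vector with fewer ones. An optimal solution therefore gives a minimum vertex cover.

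Case 2: sum functions.
Given $N$ triples of distinct Boolean variables, it is NP-complete to decide whether some assignment makes no triple constant [14]. Consider the $3N$ pairs contained in the triples, counted with multiplicity. Let $\eta(x)$ count those whose variables agree under the assignment $x$. Then $N\le\eta(x)\le3N$, and $\eta(x)=N$ exactly when no triple is constant.

Let $\theta_k$ be the sorted vector of length $12N$ made of $k$ pairs $\{1,1\}$ and $6N-k$ pairs $\{0,2\}$. Let $\theta_{k^*}$ be the least of $\theta_N,\dots,\theta_{5N}$.

Take one block for each variable, so that $x_u$ and $1-x_u$ are sum functions. One more block, with two edges of equal weights, supplies constant criteria. We use two criteria for each of the $3N$ pairs $\{u,u'\}$, together with $3N$ pairs of constant criteria, each equal to $\{1,1\}$ or $\{0,2\}$.

- If $k^*\le3N$, use $x_u+(1-x_{u'})$ and $(1-x_u)+x_{u'}$, and let $k^*-N$ constant pairs be $\{1,1\}$. The assignment $x$ has value $\theta_k$ with $k=k^*+(\eta(x)-N)$.
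- If $k^*>3N$, use $x_u+x_{u'}$ and $(1-x_u)+(1-x_{u'})$, and let $k^*-2N$ constant pairs be $\{1,1\}$. Now $k=k^*-(\eta(x)-N)$.

In both cases $N\le k\le5N$, and $k=k^*$ exactly when no triple is constant. So if such an assignment exists, the concept returns one. We need not know $k^*$, since we can try all $4N+1$ candidates and test the assignments returned.

□

For sum functions the black-box cost of the cheapest ranking can be determined exactly.

**Theorem 6** *Let $Q\ge2$. Every black-box algorithm for an order-based concept with sum functions needs $Q!$ weighted-sum calls in the worst case. For lexicographic min-ordering, $Q!$ calls suffice.*

Proof:
In Proposition 3, let $\Theta^a$ contain the least element of $\Theta^1\cup\Theta^2$. The value of $\mathcal F_t$ lies in $\Theta^a$ exactly when $t$ takes the value $a$ somewhere. Answer the calls as in the proof of Theorem 4. If $t$ is constantly $3-a$, all $Q!$ values must be read, since changing an unread value would change the optimum.

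The nondecreasing rearrangement of $y$ is the lexicographically least of the vectors $(y_{\sigma(1)},\dots,y_{\sigma(Q)})$. It therefore suffices to find a lexicographic minimum for each $\sigma$ and compare the results. Each takes one call, with $\lambda_{\sigma(j)}=M^{Q-j}$ and $M$ as in Step 5.

□

Finally we return to lex-MO itself. Call an order *scale-invariant* if $x\prec y$ implies $kx\prec ky$ for all positive integers $k$. Call it *equitable* if it obeys the Pigou–Dalton principle:
$$\Theta(x-\chi_i+\chi_j)\prec\Theta(x)\qquad\text{whenever }x_i\ge x_j+2.$$

Lex-MO has both properties, and Algorithm 2 of [5] computes it with a number of bottleneck calls that does not depend on $m$. This characterizes it.

**Theorem 7** *Fix $Q\ge2$ and an order-based concept whose order is scale-invariant, equitable and different from the lex-MO order. For every $k\ge1$, every black-box algorithm for this concept needs at least $k$ bottleneck calls on some instance with $m=2k+1$.*

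Proof:
We compare unsorted vectors by sorting them. Suppose first that
$$(c,c,z)\prec(a,b,z)\qquad\text{for all integers }0\le b\le c<a\text{ and all }z\in\mathbb N_0^{Q-2}.\tag{2}$$
We show, following Hammond [9], that $\prec$ is then the lex-MO order.

Let $x<_{lex}y$ be sorted vectors that first differ in position $j$. By scale invariance we may assume $y_j-x_j\ge Q$. Start from $(y_1,\dots,y_j,0,\dots,0)\preceq y$. For $i=1,\dots,Q-j$, replace the entries in positions $j$ and $j+i$ by $y_j-i$. By (2), each replacement moves down in the order. At the end all entries from position $j$ onward exceed $x_j$, so the resulting vector is dominated by $x$. Hence $x\prec y$.

Since $\prec$ is not the lex-MO order, (2) fails. Thus $(a,b,z)\prec(c,c,z)$ for some $b\le c<a$ and some $z$. After scaling, $a-c\ge k$.

For $i\in\{c+1,\dots,c+k\}$, let $h(i)$ be the largest $u\ge0$ with $(i,u,z)\prec(c,c,z)$. By monotonicity, $h(i)$ exists and is smaller than $c$. For $i\ge c+2$, equitability gives
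$$(i-1,h(i)+1,z)\prec(i,h(i),z)\prec(c,c,z).$$
So $h$ is strictly decreasing.

Take an element $e_0$ with weight vector $(c,c,z)$. For each $i$, take elements $e_i$ and $e_i'$ with weight vectors $(i,0,z)$ and $(0,h(i),z)$. Put
$$\mathcal F_0=\{\{e_0\}\}\cup\{\{e_i,e_j'\}:j<i\},\qquad G_i=\{e_i,e_i'\}.$$
Since $h(j)>h(i)$ for $j<i$, no member of $\mathcal F_0$ is better than $\{e_0\}$. Every $G_i$ is better, so $G_i$ is the only optimal solution of $\mathcal F_0\cup\{G_i\}$.

Run the algorithm on $\mathcal F_0$. In any call, at most one $G_i$ is strictly cheaper than every member of $\mathcal F_0$, because the union of two different sets $G_i,G_j$ contains a member of $\mathcal F_0$. After fewer than $k$ calls there is therefore an $i$ for which all answers are also correct for $\mathcal F_0\cup\{G_i\}$. On that instance the algorithm returns the same member of $\mathcal F_0$, which is not optimal.

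□
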